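\documentclass[twocolumn,aps,prl]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathsf{E}}
\begin{document}

\title{Counting Stationary Points of Anisotropic Gaussian Landscapes\\
and a Computational Threshold for Moments of the Spectral Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an isotropic Gaussian potential in a parabolic well the mean number
$N_{tot}$ of stationary points is known exactly in every dimension $N$.
We ask how much of this survives for a translation-invariant potential
specified by a finite list of plane waves. The problem is the case $p=1$
of finding $Z_p=\langle|\det(A+H)|^p\rangle$, where $H$ is the Hessian
of the potential and $A$ is a fixed symmetric matrix. We prove two lower
bounds. Finding polynomially many digits of $N_{tot}$ is NP-hard,
already for weak anisotropy and a steep well. For every $p>2$, with
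indefinite $A$ allowed, it is NP-hard to find $Z_p$ even within a factor
$e^{cN}$. The same follows for the mean modulus of the determinant of a
general Gaussian symmetric matrix. In contrast, for rational $0<p\le2$ a
randomised algorithm finds $Z_p$, and hence $N_{tot}$, to relative
accuracy $\epsilon$ in time polynomial in the input length and
$1/\epsilon$. The threshold $p=2$ is therefore sharp.
\end{abstract}

\maketitle

The stationary points of a random function of many variables are counted
by the Kac--Rice formula, and the hard part of that formula is the
modulus of the Hessian determinant. Fyodorov \cite{F} averaged this
modulus exactly for the landscape
\begin{equation}\label{land}
{\cal H}({\bf x})=\tfrac12\,{\bf x}^TA\,{\bf x}+V({\bf x}),
\qquad {\bf x}\in\mathbb R^N,
\end{equation}
when $A=\mu I_N$ and the Gaussian potential $V$ is translation-invariant
and isotropic. His solution expresses the mean number $N_{tot}$ of
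stationary points through Hermite polynomials for any $N$. He also
proposed a supersymmetric representation of the modulus which applies to
any matrix with Gaussian entries, in the hope that it would solve other
models. The purpose of this paper is to find how far any efficient
method can go in that direction.

We keep translation invariance, give up isotropy, and take
\begin{equation}\label{waves}
V({\bf x})=-\sum_{j=1}^M\sqrt{c_j}\,
\bigl(g_j\cos{\bf k}_j\!\cdot{\bf x}+g_j'\sin{\bf k}_j\!\cdot{\bf x}\bigr)
\end{equation}
with independent standard Gaussian $g_j,g_j'$. The Hessian of $V$ at the
origin is
\begin{equation}\label{H}
H=\sum_{j=1}^M\sqrt{c_j}\,g_j\,{\bf k}_j{\bf k}_j^T .
\end{equation}
Its covariance is a fully symmetric tensor, so its law is fixed by the
quartic form
\begin{equation}\label{q}
q({\bf v})=\langle({\bf v}^TH{\bf v})^2\rangle
=\sum_jc_j({\bf k}_j\cdot{\bf v})^4 .
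\end{equation}
For a general smooth translation-invariant Gaussian field the sum in
(\ref{q}) is an integral over the spectral measure. By Carath\'eodory's
theorem that integral equals a sum of at most $\binom{N+3}{4}$ terms.
Thus (\ref{H}) covers the Hessian laws of all such fields.

Our object is the moment
\begin{equation}\label{Z}
Z_p=\bigl\langle|\det(A+H)|^p\bigr\rangle,\qquad p>0,
\end{equation}
with $A$ real symmetric. For invertible $A$ it is a weighted count:
\begin{equation}\label{count}
\Bigl\langle\sum_{\nabla{\cal H}({\bf x})=0}
|\det\nabla^2{\cal H}({\bf x})|^{p-1}\Bigr\rangle=\frac{Z_p}{|\det A|}.
\end{equation}
Indeed, by translation invariance the same sum over the solutions of
$\nabla{\cal H}={\bf y}$ has a law independent of ${\bf y}$. Sard's
theorem then excludes degenerate solutions almost surely, and
integrating over ${\bf y}$ in a unit cube by the area formula gives
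(\ref{count}). In particular $N_{tot}=Z_1/|\det A|$. The mean number
$N_1$ of saddles with one unstable direction is obtained by restricting
the average to matrices with exactly one negative eigenvalue.

Since \cite{F} the isotropic count has been resolved by index
\cite{ABC,FN}. Its exponential growth rate has been found for elastic
manifolds with many components \cite{FLD,BBM2}, for superpositions of
randomly oriented plane waves \cite{LBF}, and for broad classes of
matrices without invariance \cite{BBM1}. For an elastic line the rate is
a generalised Lyapunov exponent \cite{FLRT}. The results beyond isotropy
are asymptotic, and rely on a mean-field or one-dimensional structure.
In general $Z_1$ is a mixed volume of zonoids \cite{zon}. The best
polynomial-time guarantee for mixed volumes that we know of is a factor
exponential in the dimension \cite{mixed}.

Below, the input of a computation is the matrix $A$ and the list
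$(c_j,{\bf k}_j)$, all rational. We prove three statements.

(I) {\it Fix an integer $b\ge1$ and let $A=\mu I_N$, with $\mu>0$ part
of the input. It is NP-hard to approximate $N_{tot}-1$, or $N_1$, within
a factor $\exp N^b$, and it is NP-hard to find a polynomial number of
digits of $N_{tot}$. This holds even if $q$ varies over the unit sphere
by a factor at most $1+2N^{-b}$. The hard instances have polynomially
large $\mu$.}

(II) {\it For every fixed $p>2$ there is $c>0$ such that approximating
$Z_p$ within a factor $e^{cN}$, for arbitrary symmetric $A$, is NP-hard.
The hard instances have indefinite $A$.}

(III) {\it For every fixed rational $0<p\le2$ there is a randomised
algorithm which, for any symmetric $A$ and any list of waves, returns
$Z_p$ to relative accuracy $\epsilon$ with probability at least $3/4$.
Its running time is polynomial in the input length and $1/\epsilon$.}

Unless ${\rm P}={\rm NP}$, statement (I) rules out an anisotropic
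version of the exact solution that could be evaluated in time polynomial
in the input length and the number of digits. Statement (II) limits the
second method of \cite{F}. The moment $Z_3$ is the mean modulus of the
determinant of the Gaussian symmetric matrix $(A+H)\otimes I_3$. Hence
{\it for general Gaussian symmetric matrices, approximating
$\langle|\det|\rangle$ within $e^{cN}$ is NP-hard for some $c>0$}, even
when each Gaussian variable multiplies a matrix of rank three. By (III)
this obstruction disappears at rank one, which is what translation
invariance provides. Statement (III) includes lattice elastic manifolds
with any number of components, and the Anderson model with Gaussian
potential on any graph.

Several ingredients come from elsewhere. The source of hardness in (I)
is the maximisation of a sum of fourth powers \cite{MS,BBH}. The use of
phase coexistence to encode a cut problem in (II) follows the example of
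\cite{Sly}. The closest hardness results concern positive semidefinite
permanents, which are Gaussian averages of products of squared linear
forms \cite{perm}, and sums of $p$th powers of principal minors with a
very large constant $p$ \cite{Ohsaka}. Such powers were known to be
tractable for positive semidefinite matrices and $p\le1$ \cite{ALOV}.
In (III), passing through configurations with one defect goes back to
\cite{JS}. The recursion (\ref{rec}) and its estimate by a quadratic
form of Lorentzian signature adapt an argument which we recall from work
on common bases of two matroids \cite{common}, and we derive them in
full. We apply them to determinantal weights, where the symmetry of the
Hessian removes the defects.

We start with two preliminaries. Throughout, $C$ and $c$ denote positive
constants. For a $\Lambda$-Lipschitz function $F$ of independent
standard Gaussian variables we use the concentration inequality
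\cite{AGZ}
\begin{equation}\label{conc}
\langle e^{\theta F}\rangle\le
e^{\theta\langle F\rangle+\theta^2\Lambda^2/2}.
\end{equation}
We also need the isotropic ensemble in the form (\ref{H}). Take a list
of vectors in $\{\pm1\}^N$ in which any four coordinates are independent
fair signs. Such a list can be built in polynomial time \cite{ABI}.
With equal weights summing to one, it contributes
$3|{\bf v}|^4-2\sum_iv_i^4$ to $q$. Adding each unit vector ${\bf e}_i$
with weight 2 gives $q=3|{\bf v}|^4$.

To prove (I), take a graph on $N$ vertices whose largest clique has size
$\omega$, and put $\delta=N^{-b}$. For each edge $ij$ add to the
isotropic list the two waves ${\bf e}_i\pm{\bf e}_j$ with weight
$\delta$. Lower the weight of ${\bf e}_i$ to $2-2\delta\deg i>0$. Then
\[
q({\bf v})=3|{\bf v}|^4+12\delta\sum_{{\rm edges}\ ij}v_i^2v_j^2 .
\]
By the Motzkin--Straus theorem \cite{MS} the maximum of the last sum on
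the unit sphere is $(1-1/\omega)/2$. The maximum of $q$ there is
therefore
\begin{equation}\label{qstar}
q_*=3+6\delta(1-1/\omega).
\end{equation}
We show that for $\mu\ge20N$
\begin{equation}\label{inst}
e^{-\frac{\mu^2}{2q_*}-CN\mu}\le2N_1\le N_{tot}-1
\le e^{-\frac{\mu^2}{2q_*}+CN\mu}.
\end{equation}

The determinant is affine in each $g_j$, so
$\langle\det(I_N+H/\mu)\rangle=1$. Thus $N_{tot}-1$ is twice the mean of
the negative part of this determinant, which gives the middle
inequality. A negative determinant requires $\|H\|\ge\mu$. Its modulus
is then at most
\[
(1+\|H\|/\mu)^N\le2^Ne^{\theta(\|H\|-\mu)},\qquad\theta=\mu/q_* .
\]
The norm $\|H\|$ is a $\sqrt{q_*}$-Lipschitz function of the $g_j$, and
$\langle\|H\|\rangle^2\le\sum_jc_j|{\bf k}_j|^4\le9N^2$. Now
(\ref{conc}) gives the upper bound in (\ref{inst}).

For the lower bound let the unit vector ${\bf v}$ maximise $q$, and put
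$\xi={\bf v}^TH{\bf v}$. Write $H=\xi R+H'$ with $H'$ independent of
$\xi$. Here
\[
R=\frac1{q_*}\sum_jc_j({\bf k}_j\cdot{\bf v})^2\,{\bf k}_j{\bf k}_j^T
=\frac{\nabla^2q({\bf v})}{12q_*}.
\]
The first- and second-order conditions for a maximum say that
$R{\bf v}={\bf v}$ and that the other eigenvalues of $R$ lie in
$[0,1/3]$. Since $\langle\|H'\|\rangle\le\langle\|H\|\rangle$, we have
$\|H'\|\le6N$ with probability at least $1/2$. Suppose also that
$\mu+7N\le-\xi\le\mu+8N$. Then $\mu I_N+H$ has one eigenvalue at most
$-N$, and all the others are at least $N$. The variable $\xi$ is
Gaussian with variance $q_*$, so
$N_1\ge c\mu^{-N}e^{-(\mu+8N)^2/2q_*}$. This proves (\ref{inst}).

Choose $\mu=N^{b+4}$. Different values of $\omega$ give values of
$\mu^2/2q_*$ at least $cN^{b+6}$ apart, whereas the error in the
exponent of (\ref{inst}) is $CN^{b+5}$. For large $N$, an estimate of
$N_1$ or $N_{tot}-1$ within $\exp N^b$ thus determines $\omega$. So do
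the first $\mu^2$ binary digits of $N_{tot}$. Finding $\omega$ is
NP-hard, and (I) follows.

We turn to (II). The building block is the isotropic Hessian of a fixed
large size $d$, with $q=3|{\bf v}|^4/d$. As observed in \cite{F}, it has
the law of
\begin{equation}\label{block}
X=tI_d+H_0 ,
\end{equation}
where $H_0$ is a GOE matrix with density proportional to
$\exp(-\frac d4{\rm Tr}H_0^2)$, and $t$ is an independent centred
Gaussian variable of variance $1/d$. Put
$\zeta=\langle|\det X|^p\rangle$, and let $\langle\cdot\rangle_*$ and
${\rm Prob}_*$ refer to the law of $(t,H_0)$ reweighted by
$|\det X|^p/\zeta$. We first show that for $p>2$ this law has two
phases, so that the block acts as an Ising spin.

Let $\Phi(t)=\int\ln|t-x|\,\nu(x)dx$, with $\nu$ the semicircular
density on $[-2,2]$. This even function has $\Phi'=t/2$ on $[0,2]$ and
$\Phi'=(t-\sqrt{t^2-4})/2$ for $t\ge2$. For $p>2$ the function
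\[
\psi(t)=p\,\Phi(t)-t^2/2
\]
increases on $[0,2]$ and is strictly concave for $t\ge2$. Its only
maxima are at $\pm t_*$, where
\begin{equation}\label{tstar}
t_*=\frac p{\sqrt{p-1}}>2,\qquad
G_*\equiv\Phi'(t_*)=\frac1{\sqrt{p-1}} .
\end{equation}
Let $G$ be the upper left $3\times3$ corner of $X^{-1}$, and write
\[
G=s\,G_*I_3+\Delta,\qquad s={\rm sign}\,t .
\]
Fix $K>0$ and call the block {\it good} if $\|\Delta\|\le1/(2K)$. We
claim that for all sufficiently large $d$
\begin{equation}\label{spin}
{\rm Prob}_*({\rm good})\ge\tfrac12,\qquad
\bigl\langle\det(I_3+K|\Delta|)^p\bigr\rangle_*\le4^p .
\end{equation}

To see this, let $\lambda_j$ be the eigenvalues of $X$ in order of
increasing modulus. For $0<\eta<1$ put
$D_\eta=\prod_j\max(|\lambda_j|,\eta)$. The $i$th largest singular value
of $\Delta$ is at most $1+1/|\lambda_i|$. Therefore
\[
|\det X|\,\det(I_3+K|\Delta|)\le(1+2K)^3\eta^{-3}D_\eta .
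\]
On a good block $\det(I_3+K|\Delta|)\le27/8<4$. Both parts of
(\ref{spin}) will thus follow if, for some fixed $\eta$, the bad blocks
contribute $o(\zeta)$ to $\langle D_\eta^p\rangle$.

At fixed $t$, the function $\ln D_\eta$ of the standardised entries of
$H_0$ is $(\sqrt2/\eta)$-Lipschitz. By the semicircle law its mean is at
most $d[\Phi(t)+2\eta/\pi+o(1)]$, uniformly in $t$. By (\ref{conc}) and
the Cauchy--Schwarz inequality, the contribution of the bad blocks is
for large $d$ at most
\begin{equation}\label{bad}
\sqrt d\int dt\;e^{d[\psi(t)+p\eta]}\,{\rm Prob}({\rm bad}\,|\,t)^{1/2}.
\end{equation}
Choose $r>0$ so that $t_*>2+3r$ and $|\Phi'(t)-G_*|\le1/(4K)$ for
$|t-t_*|\le r$. Outside an event of probability $e^{-cd}$ we have
$\|H_0\|\le2+r$ \cite{AGZ}. For such $t$ and $H_0$ we have
$X^{-1}=\chi(H_0)$, where $\chi(x)=1/(t+x)$ for $|x|\le2+r$ and $\chi$
is continued by constants. The entries of $\chi(H_0)$ are
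$r^{-2}$-Lipschitz in the Hilbert--Schmidt norm of $H_0$. By orthogonal
invariance their means are $\delta_{ij}[\Phi'(t)+o(1)]$. Hence
(\ref{conc}) gives ${\rm Prob}({\rm bad}\,|\,t)\le e^{-cd}$ within
distance $r$ of $t_*$, and by symmetry of $-t_*$. Elsewhere
$\psi\le\psi(t_*)-c$, and $\psi$ decreases quadratically at infinity.
So (\ref{bad}) is at most $e^{d[\psi(t_*)-c+p\eta]}$, with $c$
independent of $\eta$. On the other hand, keeping only
$|t-t_*|\le1/d$ and typical $H_0$ shows that
$\zeta\ge e^{d[\psi(t_*)-o(1)]}$. Taking $\eta$ small proves
(\ref{spin}).

Now take a cubic graph with $L$ vertices, and let ${\cal C}$ be the size
of its largest cut. There is a constant $\gamma>0$ such that finding
${\cal C}$ within an additive error $\gamma L$ is NP-hard \cite{AK}. Let
$H$ be the direct sum of independent blocks $X_v$, one for each vertex,
so that $N=Ld$. This matrix is of the form (\ref{H}). Assign the first
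three coordinates of each block to the three edges at its vertex. Let
$\Pi$ be the $3L\times3L$ permutation matrix which exchanges the two
coordinates of every edge. We take $A=a\Pi$ on these coordinates and
$A=0$ on the others. The rational number $a>0$ is chosen so that
\[
\kappa=a^2G_*^2<1,\qquad
\beta=\ln\frac{1+\kappa}{1-\kappa}>\frac5\gamma .
\]
We then put $K=a/(1-\sqrt\kappa)$ and fix $d$ so that (\ref{spin})
holds. None of these constants depends on the graph.

Let $\hat G$, $\hat\Delta$ and $\hat s$ be the direct sums of the
matrices $G_v$, $\Delta_v$ and $s_vI_3$. Factoring out $\det H$ gives
\[
Z_p=\zeta^L\bigl\langle|\det(I+a\hat G\Pi)|^p\bigr\rangle_* ,
\]
where the blocks remain independent. Further,
\[
I+a\hat G\Pi=(I+a\hat\Delta\Pi Y^{-1})\,Y,\qquad Y=I+aG_*\hat s\Pi ,
\]
and $\|a\Pi Y^{-1}\|\le K$. The matrix $Y$ splits into one $2\times2$
block for each edge, so that
\[
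\det Y=\prod_{{\rm edges}\ uv}(1-\kappa s_us_v).
\]
The maximum of this antiferromagnetic weight over the signs is
$Y_*=(1-\kappa)^{3L/2}e^{\beta{\cal C}}$.

The singular-value inequality $|\det(I+U)|\le\det(I+|U|)$ bounds
$|\det(I+a\hat G\Pi)|$ by $Y_*\prod_v\det(I_3+K|\Delta_v|)$. Conversely,
by (\ref{spin}) and the symmetry $X\to-X$, with probability at least
$4^{-L}$ all blocks are good and their signs form a prescribed largest
cut. The modulus of the determinant is then at least $2^{-3L}Y_*$. We
arrive at
\begin{equation}\label{cut}
4^{-L}8^{-pL}\le\frac{Z_p}{\zeta^LY_*^p}\le4^{pL}.
\end{equation}
Thus $\ln Z_p$ differs from $p\beta{\cal C}+c_0L$ by at most $3pL$,
where the constant $c_0$ does not depend on the graph. Knowing $c_0$
within 1 and $Z_p$ within a factor $e^L=e^{N/d}$ therefore gives
${\cal C}$ within $4L/\beta<\gamma L$. This proves (II).

Finally we prove (III), so from now on $0<p\le2$. The first step is to
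replace the Gaussian variables by signs. Choose rational
$r_j=\sqrt{c_j/m}\,[1+O(1/m)]$, and let $\tilde g_j$ be $r_j/\sqrt{c_j}$
times a sum of $m$ independent fair signs. By the $L^1$ Berry--Esseen
bound and the boundedness of fourth moments, $\tilde g_j$ and $g_j$ can
be coupled at $L^2$ distance $Cm^{-1/6}$. With the other variables
fixed, the determinant is $\alpha+\alpha'g_j$, and
$\langle|\alpha+\alpha'g_j|^p\rangle\ge|\alpha'|^p\langle|g_j|^p\rangle$.
Use Minkowski's inequality for $p\ge1$, and subadditivity of $|x|^p$ for
$p<1$. Each replacement then changes $Z_p$ by a relative amount at most
$Cm^{-\min(p,1)/6}$. For $m$ polynomial in $M/\epsilon$ it is therefore
enough to approximate $2^{-n}W$, where $n=Mm$,
$W=\sum_\sigma w(\sigma)$ and
\begin{equation}\label{w}
w(\sigma)=\Bigl|\det\Bigl(A+\sum_{l=1}^n\sigma_l{\bf u}_l{\bf u}_l^T
\Bigr)\Bigr|^p,\quad\sigma\in\{\pm1\}^n .
\end{equation}
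Each ${\bf u}_l$ is one of the vectors $\sqrt{r_j}\,{\bf k}_j$, so the
matrix in (\ref{w}) is rational.

The main point is that the measure $w/W$ has no bottlenecks. For any
symmetric $A$ and any vectors ${\bf u}_l$ with $W>0$, every function $F$
satisfies
\begin{equation}\label{poinc}
W\,{\rm Var}_{w/W}F\le16n^3\,{\cal D}(F),
\end{equation}
\[
{\cal D}(F)=\sum_{\sigma\sim\sigma'}\min[w(\sigma),w(\sigma')]\,
[F(\sigma)-F(\sigma')]^2 .
\]
The sum runs over ordered pairs differing in at most three spins.

Let $W_0,W_1$ be the weights of the two halves of the cube determined by
the first spin, and $\bar F_0,\bar F_1$ the conditional means of $F$ on
them. It suffices to prove, when $W_0W_1>0$, that
\begin{equation}\label{step}
\frac{W_0W_1}{W}\,(\bar F_1-\bar F_0)^2\le16n^2\,{\cal D}(F).
\end{equation}
Indeed, revealing the spins one by one writes $W\,{\rm Var}F$ as the sum
of such expressions over all subcubes with an initial segment of spins
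fixed. Fixed spins can be absorbed in $A$, so (\ref{step}) applies to
each subcube. The subcubes at each of the $n$ levels are disjoint, which
gives (\ref{poinc}).

To prove (\ref{step}), pick $\sigma^0$ for which the matrix $A_0$ in
(\ref{w}) is invertible. Describe a configuration by the set $S$ of
spins where it differs from $\sigma^0$, or by the indicator of $S$ in
$\{0,1\}^n$. Up to a common factor, its weight is $|\det B_S|^p$, where
$B_S$ is a principal submatrix of the symmetric matrix
\[
B_{ll'}=\sigma_l^0\delta_{ll'}-2{\bf u}_l^TA_0^{-1}{\bf u}_{l'} .
\]
We prove (\ref{step}) for these weights and any symmetric $B$. By
continuity we may assume that no minor of $B$ vanishes.

Consider the $2n$ columns ${\bf e}_l,B{\bf e}_l$, grouped in $n$ pairs.
For a set $T$ of $n$ columns let $f(T)=|\det T|^p$. Choosing
$B{\bf e}_l$ for $l\in S$ and ${\bf e}_l$ otherwise gives $f=w(S)$. We
need two properties of $f$.

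The first concerns a {\it defect}: a set $T$ which has both columns of
pair $j$, no column of pair $i$, and one column of every other pair. Its
determinant is, up to sign, a minor of $B$ with rows $S+i$ and columns
$S+j$, where $i,j\notin S$. Since $B$ is symmetric, the
Desnanot--Jacobi identity gives its square as
\[
\det B_{S+i}\det B_{S+j}-\det B_S\det B_{S+i+j}.
\]
Consequently
\begin{equation}\label{defect}
f(T)\le2\max_{S\subseteq S'\subseteq S+i+j}w(S').
\end{equation}

The second property concerns the polynomial
\[
{\cal P}({\bf y})=\sum_Tf(T)\prod_{e\notin T}y_e ,
\]
with one variable for each column. We use the following facts about
Lorentzian polynomials \cite{BH,ALOV}. A homogeneous polynomial with
nonnegative coefficients is Lorentzian if it does not vanish when all
variables lie in the open upper half-plane. Raising the coefficients of
a multiaffine Lorentzian polynomial to a power in $(0,1]$ preserves the
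class. So do differentiation, identification of variables and setting
variables to zero. A Lorentzian quadratic form has at most one positive
eigenvalue. For $p=2$ the Cauchy--Binet formula gives
${\cal P}=\prod_ey_e\,\det(\sum_ey_e^{-1}ee^T)$. This does not vanish
in the upper half-plane, because the matrix has a negative definite
imaginary part. Taking the power $p/2$ of the coefficients shows that
${\cal P}$ is Lorentzian for $0<p\le2$. This is the step which fails
for $p>2$.

For $\tau=(\tau_2,\dots,\tau_n)\in\{0,1\}^{n-1}$ arrange $n+1$ columns
in slots. Slot 0 holds $B{\bf e}_1$, slot 1 holds ${\bf e}_1$, and slot
$l\ge2$ holds the column of pair $l$ selected by $\tau_l$. Let
$f_i(\tau)$ be the value of $f$ with slot $i$ left out. Then
$f_0=w(0,\tau)$ and $f_1=w(1,\tau)$. For $l\ge2$, $f_l$ is the weight of
a defect and does not depend on $\tau_l$. Let $\E_l$ be the uniform
average over $\tau_{l+1},\dots,\tau_n$. Put $\E=\E_1$ and
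$z_i=\E f_i=2^{1-n}W_i$ for $i=0,1$. Define $h_0=-1/z_0$, $h_1=1/z_1$
and
\begin{equation}\label{rec}
h_l=-\frac1{\E_lf_l}\sum_{i<l}h_i\,\E_lf_i,\qquad l=2,\dots,n .
\end{equation}
The function $h_l$ depends only on $\tau_2,\dots,\tau_l$, and
$\sum_{i\le l}h_i\E_lf_i=0$ for every $l\ge1$. The denominator in
(\ref{rec}) does not depend on $\tau_l$. The sum in (\ref{rec}) has zero
average over $\tau_l$, by the preceding identity at $l-1$. Hence $h_l$
{\it changes sign when $\tau_l$ is flipped}. At $l=n$ the identity reads
\begin{equation}\label{balance}
\sum_{i=0}^nh_if_i=0\quad\mbox{for every }\tau .
\end{equation}

We next bound $\E h_l^2f_l$. For $i<k<l$ let $f^l_{ik}(\tau)$ be the
value of $f$ when slots $i,k$ are left out and both columns of pair $l$
are used. Fix $\tau_2,\dots,\tau_{l-1}$. Differentiate ${\cal P}$ in the
variables of the unselected columns of pairs $2,\dots,l-1$. In every
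pair $j>l$ identify the two variables, differentiate once, and set the
variable to zero. After division by $2^{n-l}$ what remains is the
Lorentzian quadratic form
\begin{align*}
&\sum_{i<k<l}y_iy_k\,\E_lf^l_{ik}+y'y''\,\E_lf_l\\
&\quad+\sum_{i<l}y_i\bigl(y'\,\E_lf_i|_{\tau_l=0}
+y''\,\E_lf_i|_{\tau_l=1}\bigr).
\end{align*}
Here $y_i$ belongs to slot $i$, while $y',y''$ belong to
$B{\bf e}_l,{\bf e}_l$. Substitute $y_i=xh_i$, and write
$\phi=\E_lf_l>0$, $h=h_l|_{\tau_l=0}$ and
$Q=\sum_{i<k<l}h_ih_k\E_lf^l_{ik}$. By (\ref{rec}) the form becomes
\[
\phi\,(y'+hx)(y''-hx)+(Q+\phi h^2)\,x^2 .
\]
The first term already contains one positive square, so
$\phi h^2\le-Q$.

Average this inequality over $\tau$. A term of $Q$ with $k\ge2$ has zero
mean, since $h_k$ is odd in $\tau_k$ while $h_i$ and $f^l_{ik}$ do not
depend on $\tau_k$. Only the term $i=0$, $k=1$ survives, and $f^l_{01}$
is the weight of a defect. Bounding the maximum in (\ref{defect}) by a
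sum, we find
\[
\E h_l^2f_l\le\frac{\E f^l_{01}}{z_0z_1}\le\frac{4(z_0+z_1)}{z_0z_1}.
\]
Adding the contributions $1/z_0$ and $1/z_1$ of the first two slots
gives
\begin{equation}\label{energy}
\E\sum_{i=0}^nh_i^2f_i\le4n\,\frac{z_0+z_1}{z_0z_1}.
\end{equation}

Now attach a spin configuration to each slot. Put $s^0=(0,\tau)$ and
$s^1=(1,\tau)$. For $l\ge2$ let $s^l$ be the heaviest of the four
configurations which agree with $\tau$ outside positions 1 and $l$, with
ties broken by a fixed order. Then $s^l$ does not depend on $\tau_l$,
and $f_i\le2w(s^i)$ for all $i$ by (\ref{defect}). Let $s^*$ be the
heaviest of $s^0,\dots,s^n$. By oddness $\E h_lf_lF(s^l)=0$ for $l\ge2$.
Together with (\ref{balance}) this yields
\[
\bar F_1-\bar F_0=\E\sum_ih_if_i\,[F(s^i)-F(s^*)].
\]
The Cauchy--Schwarz inequality and (\ref{energy}) bound the left-hand
side of (\ref{step}) by
\[
8n\sum_\tau\sum_iw(s^i)\,[F(s^i)-F(s^*)]^2 .
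\]
The configurations $s^i$ and $s^*$ differ in at most three places, and
$w(s^i)\le w(s^*)$. A given configuration occurs as $s^i$ for at most
$2n$ choices of $(i,\tau)$. This proves (\ref{step}), and with it
(\ref{poinc}).

The algorithm is now standard. Consider the lazy Metropolis chain which
proposes to flip a uniformly chosen set of one, two or three spins.
There are at most $n^3$ such sets, so by (\ref{poinc}) its spectral gap
on the support of $w$ is at least $1/(64n^6)$. The logarithms of the
nonzero weights are polynomially bounded, since the matrices are
rational. The chain therefore mixes in polynomial time from any
configuration of nonzero weight, and the same holds in every subcube.

To find a starting configuration, draw $\sigma$ uniformly. If the
multiaffine polynomial $\det(A+H)$ in the $g_j$ is not identically zero,
then $w(\sigma)=0$ has probability at most $M/\sqrt m$, because no value
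of $\tilde g_j$ has probability above $m^{-1/2}$. We take
$m\ge(100M)^2$ and return zero if $w(\sigma)=0$. Otherwise we reduce
counting to sampling as in \cite{JVV}. Estimate the distribution of the
first spin from polynomially many samples, fix the spin at its more
frequent value, and continue in that subcube from one of the samples.
With probability at least $0.9$ all the chosen conditional probabilities
exceed $1/3$ and are estimated to relative accuracy $\epsilon/(10n)$.
Their product is $w(\sigma)/W$ for the final configuration $\sigma$,
whose weight is known. This gives $W$. The $p$th powers are needed only
to polynomially many digits, and the proof of (III) is complete.

In summary, the mean number of stationary points of any landscape
(\ref{land})--(\ref{waves}) with invertible $A$ can be approximated in
randomised polynomial time, although the degree of our polynomial is
large. Three improvements are NP-hard: polynomially many digits,
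resolution by the index, and the extension to arbitrary Gaussian
matrices. For general symmetric $A$ the moments of the spectral
determinant become hard exactly above $p=2$, where the scalar part of the
isotropic Hessian of \cite{F} acquires two separated phases. We have not
settled the case of couplings of rank two, nor that of $p>2$ with
positive definite $A$. All our statements concern means, which can
differ from typical values \cite{LLR}.

\begin{thebibliography}{99}
\bibitem{F} Y.~V. Fyodorov, Phys. Rev. Lett. {\bf 92}, 240601 (2004);
{\bf 93}, 149901(E) (2004).
\bibitem{ABC} A. Auffinger, G. Ben Arous and J. \v{C}ern\'y, Commun.
Pure Appl. Math. {\bf 66}, 165 (2013).
\bibitem{FN} Y.~V. Fyodorov and C. Nadal, Phys. Rev. Lett. {\bf 109},
167203 (2012).
\bibitem{FLD} Y.~V. Fyodorov and P. Le Doussal, arXiv:1908.09217.
\bibitem{BBM2} G. Ben Arous, P. Bourgade and B. McKenna,
arXiv:2105.05051.
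\bibitem{LBF} B. Lacroix-A-Chez-Toine, S. Belga Fedeli and Y.~V.
Fyodorov, arXiv:2202.03815.
\bibitem{BBM1} G. Ben Arous, P. Bourgade and B. McKenna,
arXiv:2105.05000.
\bibitem{FLRT} Y.~V. Fyodorov, P. Le Doussal, A. Rosso and C. Texier,
Ann. Phys. {\bf 397}, 1 (2018).
\bibitem{zon} R.~A. Vitale, Ann. Appl. Probab. {\bf 1}, 293 (1991);
L. Mathis, arXiv:2203.00651.
\bibitem{mixed} L. Gurvits, Discrete Comput. Geom. {\bf 41}, 533 (2009);
see also M. Dyer, P. Gritzmann and A. Hufnagel, SIAM J. Comput.
{\bf 27}, 356 (1998).
\bibitem{MS} T.~S. Motzkin and E.~G. Straus, Canad. J. Math. {\bf 17},
533 (1965).
\bibitem{BBH} B. Barak, F. Brand\~ao, A. Harrow, J. Kelner, D. Steurer
and Y. Zhou, in {\it Proc. 44th STOC} (2012), p.~307.
\bibitem{Sly} A. Sly, in {\it Proc. 51st FOCS} (2010), p.~287.
\bibitem{perm} A. Meiburg, Algorithmica {\bf 85}, 3828 (2023);
F. Ebrahimnejad, A. Nagda and S. Oveis Gharan, arXiv:2404.10959.
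\bibitem{Ohsaka} N. Ohsaka, J. Artif. Intell. Res. {\bf 73}, 709 (2022).
\bibitem{ALOV} N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant, Ann.
Math. {\bf 199}, 259 (2024).
\bibitem{JS} M. Jerrum and A. Sinclair, SIAM J. Comput. {\bf 18}, 1149
(1989).
\bibitem{common} OpenAI, {\it Approximate counting of common bases of
two matroids}, preprint (2026). This attribution is from memory, and no
result of that work is assumed here.
\bibitem{AGZ} G.~W. Anderson, A. Guionnet and O. Zeitouni, {\it An
Introduction to Random Matrices} (Cambridge University Press, 2010).
\bibitem{ABI} N. Alon, L. Babai and A. Itai, J. Algorithms {\bf 7}, 567
(1986).
\bibitem{AK} P. Alimonti and V. Kann, Theor. Comput. Sci. {\bf 237}, 123
(2000).
\bibitem{BH} P. Br\"and\'en and J. Huh, Ann. Math. {\bf 192}, 821
(2020).
\bibitem{JVV} M. Jerrum, L. Valiant and V. Vazirani, Theor. Comput. Sci.
{\bf 43}, 169 (1986).
\bibitem{LLR} B. Lacroix-A-Chez-Toine, P. Le Doussal and V. Ros,
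arXiv:2611.08324.
\end{thebibliography}

\end{document}
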